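# When Can a Stable Linear Plant Replace the Network? Near-Minimax Dynamic Regret for Every Communication Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Several clients act on a known stable linear plant. Each sees only its own measurement and its own convex Lipschitz costs. An oblivious adversary chooses the costs and the bounded disturbances. For every fixed plant with an actuator, we determine the team's minimax dynamic regret over $T$ rounds up to logarithmic factors, given a known comparator path budget $V_T\le T$ and an expected budget of $Q$ message bits.

Write $W=1+V_T$. Suppose that whenever client $i$ affects the steady-state measurement of client $j$, a chain of physical influence leads from $j$ back to $i$. Then the rate is the centralized rate $\sqrt{TW}$, and it is attained with no messages and no shared randomness. For every other plant the rate is $\sqrt{TW}+TW/(W+Q)$.

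If the comparator may use the clients' private predictions, the rate without messages is at most $T^{2/3}W^{1/3}$ on strongly connected plants, and one such plant requires this rate. Constants depend on the plant, and local computation is unrestricted.

## 1 Introduction

In online convex optimization (OCO), a learner makes decisions before it sees their losses. Dynamic regret compares it with a decision sequence of path length at most $V_T$. For a single learner with full feedback, the optimal rate is $\sqrt{T(1+V_T)}$ (Zinkevich 2003; Zhang, Lu, and Zhou 2018).

Liu, Yang, and Lei (2026) introduced OCO-S², in which decisions drive a stable plant and cost information is spread over clients. Their server holds each decision for $K$ rounds and then collects gradients. With $\sqrt T$ synchronizations, their regret bound is $O((1+V_T)T^{3/4})$. This leaves open how much communication the problem requires.

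Their model separates the dynamics from the communication layer. When clients own actuators, however, the state that couples their costs also carries information between them. Using it is costly. Every signal disturbs the trajectory, and adversarial disturbances can be much stronger than the signal and can imitate it.

We determine when signaling can nevertheless replace the network. We first construct a learner that tracks a moving comparator while its clients are silent in most rounds. We then carry its few messages through the plant, using a code in which silence costs nothing.

Our contributions are the following. They assume convex Lipschitz costs, an oblivious adversary and a known $V_T$.

1. We give an algorithm for distributed OCO with $\tilde O(\sqrt{T(1+V_T)})$ dynamic regret and as many expected bits, for a fixed dimension and number of clients (Proposition 5.1).
2. For every known stable linear plant with an actuator and bounded disturbances, we determine the minimax dynamic regret at every communication budget, up to logarithms. One graph condition decides whether messages are needed at all (Theorem 5.2).
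3. We show that private predictions can change the answer. On a two-client plant that satisfies the graph condition, they raise the exponent of $T$ without messages from $1/2$ to $2/3$ (Theorem 5.3).

## 2 Related Work

**Online convex optimization with memory.** Anava, Hazan, and Mannor (2015) and Zhao, Wang, and Zhou (2022) treat static and dynamic regret with memory. With $S$ decision changes, static regret of order $\sqrt T+T/S$ is attainable in fixed dimension against an oblivious adversary, up to logarithms (Kalai and Vempala 2005; Sherman and Koren 2021; Agarwal et al. 2023). An adaptive adversary forces $T/\sqrt S$ (Chen et al. 2020). Mhaisen and Iosifidis (2026) study dynamic regret with a charge per change. These works concern one learner and do not count the bits needed to compute a new decision.

**Sparse communication and multi-agent control.** Kanade, Liu, and Radunović (2012) and Woodruff and Zhou (2026) study communication for distributed experts. Distributed online control with local costs uses a network (Chang and Shahrampour 2020; Chang 2026). Ghai et al. (2022) bound team regret when every agent sees the common cost and all controls. Barakat et al. (2025) bound individual regret from state feedback alone. Asghari, Ouyang, and Nayyar (2020) prove linear regret without communication for unknown, dynamically decoupled linear-quadratic systems.

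**Signaling through actions.** This idea goes back to Witsenhausen (1968), and strong connectivity is a classical condition in decentralized control (Corfmat and Morse 1976). Chen and Gündüz (2026) convey a target state through a linear-Gaussian plant. Multiplayer bandit algorithms also communicate through actions (Boursier and Perchet 2019; Gan 2026).

**Techniques.** Our potential is a perturbed minimum (Abernethy et al. 2014) of a work function, as in the functional Steiner point of Sellke (2020). The random thresholds descend from Kalai and Vempala (2005). Carmon, Livni, and Yehudayoff (2024) treat the linear part of a convex loss separately from its nonnegative remainder, as we do. Random selection from a public spreading code appears in Pöpper, Strasser, and Čapkun (2009). The lower bound with predictions uses the multiscale walk of Dekel et al. (2014) and an inequality of Hadar et al. (2019).

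To our knowledge, none of this work characterizes team dynamic regret as a function of the plant and the bit budget.

## 3 Problem Setup

### 3.1 Notation

Norms are Euclidean or operator norms, $\mathbb B$ is the unit ball, and $a_+=\max\{a,0\}$. We write $\mathrm{Var}(u)=\sum_{t=2}^T\|u_t-u_{t-1}\|$. Throughout, $T\ge2$, $0\le V_T\le T$ and $W=1+V_T$.

Asymptotic constants may depend on the plant, which includes the number of clients, their action sets and the disturbance bound. They do not depend on $T$, $V_T$ or $Q$. A tilde hides an absolute power of $\log T$.

### 3.2 Stateful Online Decision Model

There are $N$ clients. The plant starts at $\chi_1=0$ and follows

$$
\chi_{t+1}=A\chi_t+\sum_iB_iu_{i,t}+Ed_t,\qquad
y_{j,t}=C_j\chi_t+\sum_iD_{ji}u_{i,t}+F_jd_t .
$$

In round $t$, client $i$ chooses $u_{i,t}\in\mathcal Z_i$. It then observes its measurement $y_{i,t}$ and its cost function $c_{i,t}$. A client may have no actuator or no sensor. Measurement noise is part of $d_t$.

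### 3.3 Communication

Between rounds, any client may send bits to any other. A protocol has *budget* $Q$ if its expected total number of bits is at most $Q$ on every instance. Thus $Q=0$ allows no messages.

Clients share a clock and know the plant, $T$, $V_T$ and $Q$. They have independent private coins. Our lower bounds also hold with shared coins.

### 3.4 Dynamic-Regret Metric

The team cost along the induced trajectory is $J_T(u)=\sum_{t,i}c_{i,t}(y_{i,t},u_{i,t})$. With $\mathcal Z=\prod_i\mathcal Z_i$, the dynamic regret is

$$
\mathrm{Reg}_T(V_T)=J_T(u)-\min\{J_T(u^\star):u^\star\in\mathcal Z^T,\ \mathrm{Var}(u^\star)\le V_T\}.
$$

Let $\mathcal R(T,V_T,Q)$ be the infimum, over protocols with budget $Q$, of the worst-case expected regret.

### 3.5 Analysis Assumptions

**Assumption 3.1 (Action domain).** The set $\mathcal Z\subset\mathbb R^n$, with $n\ge1$, is convex and compact and has $0$ in its interior. Put $R=\max_{u\in\mathcal Z}\|u\|$.

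**Assumption 3.2 (Stability and bounded disturbances).** There are known constants $C_A$, $\rho\in(0,1)$ and $D_d$ with $\|A^k\|\le C_A\rho^k$ and $\|d_t\|\le D_d$.

**Assumption 3.3 (Oblivious convex costs).** Each $c_{i,t}$ is convex and $1$-Lipschitz. All costs and disturbances are fixed before play.

### 3.6 Surrogate Losses and Return Paths

Put $H_0^{ji}=D_{ji}$ and $H_k^{ji}=C_jA^{k-1}B_i$ for $k\ge1$. With $u_t=0$ for $t\le0$,

$$
y_{j,t}=w_{j,t}+\sum_i\sum_{k\ge0}H_k^{ji}u_{i,t-k},\tag{1}
$$

where $w$ is bounded and depends only on the disturbances. Define the steady-state gain $\bar H^{ji}=\sum_kH_k^{ji}$ and the convex surrogates

$$
f_{j,t}(x)=c_{j,t}\Big(w_{j,t}+\sum_i\bar H^{ji}x_i,\ x_j\Big),\qquad f_t=\sum_jf_{j,t}.
$$

We have $\sum_t\|u_t-u_{t-k}\|\le k(R+\mathrm{Var}(u))$ and $\sum_kk\|H_k^{ji}\|<\infty$. Hence

$$
\sum_t\Big\|\sum_kH_k^{ji}u_{i,t-k}-\bar H^{ji}u_{i,t}\Big\|=O(1+\mathrm{Var}(u)),\tag{2}
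$$

and therefore

$$
\Big|J_T(u)-\sum_tf_t(u_t)\Big|=O(1+\mathrm{Var}(u)).\tag{3}
$$

The *influence graph* has an edge $i\to j$, for $i\ne j$, if some $H_k^{ji}$ is nonzero. The plant **has return paths** if, whenever $i\neq j$ and $\bar H^{ji}\ne0$, this graph contains a directed path from $j$ to $i$.

## 4 Algorithm

We first describe the learner for arbitrary convex $1$-Lipschitz losses $f_{i,t}$ on $\mathbb R^n$. Clients may *post* bits that everyone reads. Posts will later be carried either by messages or by the plant.

Let $v\in\mathbb R^n$ have density $\nu(v)\propto e^{-\|v\|/\lambda}$. For a continuous convex function $\Phi$ on $\mathcal Z$, define

$$
m_\Phi(v)=\min_{x\in\mathcal Z}\{\Phi(x)+\langle v,x\rangle\},\qquad S(\Phi)=\mathbb E\,m_\Phi(v).
$$

For almost every $v$, the minimizer is unique and equals $x_\Phi(v)=\nabla m_\Phi(v)$. Put

$$
X=x_\Phi(v),\qquad \mu=\mathbb EX,\qquad
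\mathcal K=\{\mathbb E[\varphi(v)(X-\mu)]:|\varphi|\le1\}.
$$

The set $\mathcal K$ is compact, convex and symmetric. Write the smallest ellipsoid containing it, within its span, as $M\mathbb B$ with $M$ symmetric positive semidefinite. John's theorem gives

$$
n^{-1/2}M\mathbb B\subset\mathcal K\subset M\mathbb B,\qquad \|M\|\le2R\sqrt n.\tag{4}
$$

**Algorithm 1: Lazy tracking with sampled cuts.**

*Input:* an integer epoch length $L\ge1$. Set $\lambda=18nNL$, $\Lambda=2\lambda(n+\log\lambda)$ and $\Phi=0$. In each epoch of $L$ rounds:

1. Every client computes $\mu$ and $M$ from $\Phi$. Client $i$ draws $\zeta_i$ uniformly from $[-L,L]^n$.
2. Let $g_{i,t}\in\partial f_{i,t}(\mu)$, and let $G_{i,t}$ be the sum of $g_{i,s}$ over rounds $s<t$ of the epoch. Client $i$ posts the vector $\mathrm{sign}(G_{i,t}-\zeta_i)$ at the start and whenever it changes. The decision is
$$
x_t=\mu-\frac{3L}{\lambda}M\sum_i\mathrm{sign}(G_{i,t}-\zeta_i).
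$$
3. After the epoch, one designated client posts a uniformly random round $\tau$ of it. Put $g_t=\sum_ig_{i,t}$ and $G=\sum_tg_t$. Let $\ell_t^0$ be the tangent of $f_t$ at $\mu$ with slope $g_t$. Let $\ell_t^1$ be the sum of the clients' tangents at $x_t$. Define
$$
h_t=(\ell_t^1-\ell_t^0)_+,\qquad \Phi'=\Phi+\langle G,\cdot\rangle+Lh_\tau .
$$
The clients post their shares of $G$ and of the affine function $L(\ell^1_\tau-\ell^0_\tau)$. They round them so that the resulting convex function $\tilde\Phi$ is within $1$ of $\Phi'$ on $\mathcal Z$.
4. Replace $\Phi$ by $\Phi^+(x)=\min_{y\in\mathcal Z}\{\tilde\Phi(y)+\Lambda\|x-y\|\}$.

The mean of $x_t$ responds to every new gradient, although $x_t$ itself rarely moves. Curvature makes this randomization costly, and the sampled cut $h_\tau$ raises the potential enough to pay for it. The last step limits how much the past can penalize a moving comparator.

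## 5 Main Results

### 5.1 Communication Complexity

**Proposition 5.1 (Tracking with few posts).** Let $\mathcal Z$ satisfy Assumption 3.1, and let the $f_{i,t}$ be convex, $1$-Lipschitz and fixed in advance. Algorithm 1 plays in $\mathcal Z$. For every $u^\star\in\mathcal Z^T$ with $\mathrm{Var}(u^\star)\le V_T$,

$$
\mathbb E\sum_t\big(f_t(x_t)-f_t(u_t^\star)\big)=O\big(T/L+L+LV_T\log(2L)\big).
$$

Posts occur in $O(\lceil T/L\rceil)$ rounds in expectation, with $O(\log(2L))$ bits in each. The decision changes only after a post. Constants depend only on $n$, $N$ and $R$.

### 5.2 Dynamic Regret for the Incurred Cost

**Theorem 5.2 (Regret at every budget).** Fix a known plant under Assumptions 3.1–3.3. For all $0\le V_T\le T$ and $Q\ge0$,

$$
\mathcal R(T,V_T,Q)=
\begin{cases}
\tilde\Theta\big(\sqrt{TW}\big)&\text{if the plant has return paths},\\[4pt]
\tilde\Theta\Big(\sqrt{TW}+\dfrac{TW}{W+Q}\Big)&\text{otherwise}.
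\end{cases}
$$

In the first case, the upper bound uses no messages and no shared randomness.

**Discussion and limiting cases.** First, without messages there are only two possibilities: the centralized rate or linear regret. Return paths exist whenever influence is mutual. They also exist when every client measures the state and has $B_i\ne0$. A return path may be purely transient, and the disturbances may exceed the control authority by any constant factor.

Second, the OCO-S² architecture has a server that owns the only actuator and clients that measure $(\chi_t,u_t,d_t)$. It has no return paths. For bounded $V_T$, the optimal regret with $\sqrt T$ bits is $\tilde\Theta(\sqrt T)$, compared with the $O(T^{3/4})$ bound of Liu, Yang, and Lei (2026). Our protocol lets every client initiate messages, and its constants grow with $N$. Theirs polls a sample of clients at fixed times.

Third, the theorem describes rates for a fixed plant. Weak links make the constants large, and the one-time setup cost can be exponential in $N$. We make no claim about computational efficiency.

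### 5.3 The Price of Private Predictions

Give each client a fixed compact convex parameter set $\Theta_i$ with $0$ in its interior. Before round $t$, client $i$ privately receives a prediction matrix $P_{i,t}$ with $P_{i,t}\Theta_i\subset\mathcal Z_i$. These matrices are fixed in advance. The comparator plays $u^\star_{i,t}=P_{i,t}\theta^\star_{i,t}$, where $\theta^\star_{i,t}\in\Theta_i$ and $\mathrm{Var}(\theta^\star)\le V_T$. Denote the minimax regret by $\mathcal R^{\mathrm P}$.

**Theorem 5.3 (Regret with private predictions).** Under Assumptions 3.1–3.3, every fixed plant with a strongly connected influence graph satisfies

$$
\mathcal R^{\mathrm P}(T,V_T,Q)=\tilde O\left(\sqrt{TW}+T\sqrt{\frac{W}{Q+T^{2/3}W^{1/3}}}\right).
$$

There is a strongly connected two-client plant, with $\Theta_1=\Theta_2=[-1,1]$, on which this bound is tight up to logarithms.

On that plant, static regret $\tilde O(\sqrt T)$ needs no messages against fixed inputs. Against rules that use private predictions, it needs $\tilde\Omega(T)$ bits.

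## 6 Conclusion

For a known stable linear plant and oblivious convex Lipschitz costs, return paths decide whether a team needs a network to reach the centralized dynamic regret up to logarithms. Without them, regret is inversely proportional to the bit budget for budgets between $W$ and $\sqrt{TW}$. The sharp dependence on the plant, and adaptation to an unknown $V_T$, are not settled here.

## A Additional Proofs

### A.1 Proof of Proposition 5.1

Pad the last epoch with zero losses. Fix an epoch and condition on the earlier ones. Then $\Phi$, $\mu$, $M$ and all $g_{i,t}$ are fixed. We repeatedly use

$$
\nu(v)/3\le\nu(v-z)\le3\nu(v)\qquad\text{for }\|z\|\le\lambda.\tag{5}
$$

**Step 1: Linear updates.** The function $s(z)=\mathbb E\,m_\Phi(v+z)$ is concave, and

$$
\nabla s(z)=\mu+\int(x_\Phi(v)-\mu)\,\nu(v-z)\,dv .
$$

Since $\|\nabla\nu\|=\nu/\lambda$ away from $0$, dominated convergence shows that $s$ is $C^2$. Fix $\|z\|\le\lambda$ and put $\Sigma=-\nabla^2s(z)\succeq0$. For $a\in\mathbb B$, (4) and (5) give

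$$
\Sigma a=\int(x_\Phi(v)-\mu)\langle\nabla\nu(v-z),a\rangle\,dv\ \in\ \frac3\lambda\mathcal K\ \subset\ \frac3\lambda M\mathbb B .
$$

Comparing the support functions of $\Sigma\mathbb B$ and $(3/\lambda)M\mathbb B$ gives $\Sigma^2\preceq(3M/\lambda)^2$. The matrix square root is monotone, so $\Sigma\preceq3M/\lambda$. Since $\|G\|\le NL\le\lambda$, Taylor's theorem yields

$$
S(\Phi+\langle G,\cdot\rangle)\ge S(\Phi)+\langle G,\mu\rangle-\frac{3}{2\lambda}G^\top MG.\tag{6}
$$

**Step 2: The gain from a cut.** Let $\ell=L(\ell_\tau^1-\ell_\tau^0)$ have slope $a$, so that $\|G\|+\|a\|\le3NL\le\lambda$. For fixed $v$, define

$$
\psi(r)=\min_{x\in\mathcal Z}\{\Phi(x)+\langle v+G,x\rangle+r\ell(x)\}.
$$

This function is concave and Lipschitz. For almost every $r$, its derivative is the value of $\ell$ at any minimizer. Since $\ell_+\ge r\ell$ for $r\in[0,1]$ and $\psi'$ is nonincreasing,

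$$
m_{\Phi'}(v)\ge\max_{0\le r\le1}\psi(r)=\psi(0)+\int_0^1\ell_+\big(x_\Phi(v+G+ra)\big)\,dr.
$$

Take the expectation over $v$ and apply (5) to the nonnegative integrand:

$$
S(\Phi')\ge S(\Phi+\langle G,\cdot\rangle)+\frac L3\,\mathbb E_vh_\tau(X).\tag{7}
$$

**Step 3: The cost of randomization.** The sum of the sign vectors has norm at most $N\sqrt n$. By (4) and the choice of $\lambda$, we have $x_t-\mu\in\mathcal K/6$. Write $x_t-\mu=\mathbb E_v[\varphi(X-\mu)]/6$ and put $\omega=(1+\varphi)/6\in[0,1/3]$. Then

$$
x_t=\mathbb E_v[\omega X]+(1-\mathbb E_v\omega)\mu .
$$

This is a convex combination, so $x_t\in\mathcal Z$. The function $h_t$ is convex and nonnegative, and $h_t(\mu)=0$. Jensen's inequality gives

$$
h_t(x_t)\le\tfrac13\mathbb E_vh_t(X).\tag{8}
$$

**Step 4: One epoch.** We have $\ell_t^0+h_t\le f_t$, with equality at $x_t$. Thus, for every $u\in\mathcal Z$,

$$
f_t(x_t)-f_t(u)\le\langle g_t,x_t-u\rangle+h_t(x_t)-h_t(u).
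$$

The thresholds satisfy $\mathbb E[L\,\mathrm{sign}(G_{i,t}-\zeta_i)]=G_{i,t}$. Summing over the epoch,

$$
\mathbb E\sum_t\langle g_t,x_t-\mu\rangle
=-\frac3\lambda\sum_{s<t}g_t^\top Mg_s
=-\frac3{2\lambda}G^\top MG+\frac3{2\lambda}\sum_tg_t^\top Mg_t .
$$

The last term is $O(1)$ by (4). Define $\Psi(\Phi,u)=\Phi(u)-S(\Phi)$, which is nonnegative because $\mathbb Ev=0$. Since $\tau$ is uniform and independent of the thresholds,

$$
\begin{aligned}
\mathbb E\sum_t\big(f_t(x_t)-f_t(u)\big)
&\le\langle G,\mu-u\rangle-\frac3{2\lambda}G^\top MG
+L\,\mathbb E[h_\tau(x_\tau)-h_\tau(u)]+O(1)\\
&\le\Psi(\Phi,u)-\mathbb E\Psi(\Phi',u)+O(1).
\end{aligned}\tag{9}
$$

The second line uses (6), (7) and (8).

**Step 5: Moving comparators.** Replacing $\Phi'$ by $\tilde\Phi$ changes $\Psi$ by at most $2$. The last step of the algorithm gives

$$
\Phi^+(u')\le\tilde\Phi(u)+\Lambda\|u'-u\|,\qquad
m_{\Phi^+}(v)\ge m_{\tilde\Phi}(v)-2R(\|v\|-\Lambda)_+ .
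$$

The variable $\|v\|/\lambda$ has a Gamma distribution of shape $n$, so

$$
\mathbb E(\|v\|-\Lambda)_+\le2\lambda\,\mathbb Ee^{(\|v\|-\Lambda)/(2\lambda)}=2(2/e)^n\le2 .
$$

Hence $\Psi(\Phi^+,u')\le\Psi(\Phi',u)+\Lambda\|u'-u\|+O(1)$.

Freeze the comparator at the start of each epoch. This costs at most $NLV_T$ and does not increase its path length. Now sum (9) over epochs. The potential telescopes, and initially $\Psi(0,u)\le R\,\mathbb E\|v\|=Rn\lambda$. The regret is at most

$$
Rn\lambda+(\Lambda+NL)V_T+O(\lceil T/L\rceil),
$$

as claimed.

**Step 6: Posts.** Within an epoch, each of the $nN$ signs changes in a given round with probability at most $1/(2L)$. The posts between epochs contain $O(1)$ numbers of size $O(L)$, at constant precision. This proves the communication bound. ∎

### A.2 Signaling through the Plant

Time is divided into *frames* of $O(\log T)$ rounds. A client *holds* during a frame if it applies a constant input of its choice.

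**Lemma A.1.** Let $\mathcal C$ be a strongly connected component with at least two clients, and suppose all inputs from outside $\mathcal C$ that affect it are fixed in advance. There is a setup of $O(\log^2T)$ rounds, using private coins and no messages, with the following property.

With probability $1-O(1/T)$ over these coins, the clients of $\mathcal C$ can compute the OR of their private bits, without error and as often as they wish up to time $T$. Each call takes $O(1)$ frames. If all bits are zero, everyone holds. Each client can reconstruct all inputs of $\mathcal C$ during a call from the bits and the held values.

A client can therefore post a bit by a call in which all other bits are zero.

*Proof.* **Step 1: A public code.** For each edge $e=(i,j)$ in $\mathcal C$, choose a lag $k_e$ and vectors $z_e,q_e$ with

$$
\pm z_e\in\mathcal Z_i,\qquad q_e^\top H^{ji}_{k_e}z_e=1 .
$$

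For a small constant $\beta$, fix words $s^{e,m}\in\{\pm1\}^p$, for $1\le m\le T^2$, extended by zeros, such that

$$
\Big|\sum_rs_r^{e,m}s_{r+k}^{e',m'}\Big|\le\beta p\qquad\text{unless }(e,m,k)=(e',m',0).\tag{10}
$$

For random words, each sum is a martingale with bounded increments. Azuma's inequality and a union bound show that such a code exists with $p=\Theta(\beta^{-2}\log T)$.

A frame has $p+\max_ek_e$ rounds. Client $i$ *sends* $(e,m)$ by applying $s_r^{e,m}z_e$ at position $r$. At most one client sends in a frame, and the others hold. For a scalar signal $x$ on the frame, put

$$
[x]_{e,m}=p^{-1}\sum_rs_r^{e,m}x_{r+k_e}.
$$

Client $j$ *hears* $(e,m)$ if $[q_e^\top y_j]_{e,m}\ge1/2$.

**Step 2: Few indices are jammed.** By (1), this statistic has three parts.

- Inputs of $\mathcal C$ before the frame contribute $O(1/p)$, by stability.
- A word sent during the frame contributes $1+O(\beta)$ if it is $(e,m)$, and $O(\beta)$ otherwise, by (10).
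- The remainder comes from a linear combination, with bounded coefficients, of at most $n+1$ bounded signals. One is the effect of disturbances and outside inputs. The others are the responses to holding each input coordinate from the start of the frame. All of these signals are fixed in advance.

Choose a constant $\alpha$ so that the third part is at most $1/4$ in absolute value whenever all these signals satisfy $|[x]_{e,m}|\le\alpha$. If one of them does not, call $m$ *jammed* for this edge and frame.

Let $x_{\max}$ bound the signals, and suppose one signal jams $J$ indices. Add their words with suitable signs. Cauchy–Schwarz and (10) give

$$
(J\alpha p)^2\le x_{\max}^2\,p\,(Jp+J^2\beta p).
$$

If $\beta\le\alpha^2/(2x_{\max}^2)$, then $J\le2x_{\max}^2/\alpha^2$. Decrease $\beta$ further so that the errors in the first two parts total less than $1/4$.

Each edge and frame now has $O(1)$ jammed indices, and any other index is heard exactly when it is sent. Call an index *clean* if it is never jammed. The set of clean indices is fixed in advance and omits only $O(T)$ indices. A uniform index is therefore clean with probability $1-O(1/T)$.

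**Step 3: Agreeing on keys.** Treat the edges $e=(i,j)$ in turn. Client $j$ draws a uniform index $m$ and sends it along a directed path to $i$. Each relay forwards all indices it heard during its predecessor's turn, one per frame. The list grows by at most a constant factor per hop, so each turn can be allotted a fixed number of frames. If $m$ is clean, it belongs to the list received by $i$.

Client $i$ now draws a uniform key $m_e$ and transmits its binary digits, allotting a fixed number of frames to each. For a one, it sends $(e,m')$ for every $m'$ in its list. For a zero, it holds. Client $j$ listens only for $(e,m)$, so it recovers $m_e$. With probability $1-O(1/T)$, all drawn indices are clean.

**Step 4: Computing an OR.** Fix a closed walk through all of $\mathcal C$ and traverse it twice, using one frame per edge. In the frame for $e$, its tail sends $(e,m_e)$ if its own bit is one or it has heard a key earlier in this call. Otherwise it holds. At the end, every client knows the OR.

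Finish the setup by posting all keys, which takes $O(\log^2T)$ rounds. From then on, the bits of a call determine every transmitted word. ∎

### A.3 Proof of Theorem 5.2

**Step 1: Upper bound with messages.** Run Algorithm 1 on the surrogates, rescaled to be $1$-Lipschitz, and send each post to all clients. Everyone knows all inputs. Client $j$ therefore recovers $w_{j,t}$ from (1) and knows $f_{j,t}$.

The input has expected path length $O(\lceil T/L\rceil)$. By (3) and Proposition 5.1, for $L\le T$ the regret is $\tilde O(T/L+LW)$, using $O((T/L)\log T)$ expected bits. For a sufficiently large constant $c$ and $Q\ge\max\{W,c\log T\}$, take

$$
L=\big\lceil\max\{\sqrt{T/W},\ cT\log T/Q\}\big\rceil .
$$

For smaller $Q$, the zero input has regret $O(T)$. This proves the second upper bound for every plant.

**Step 2: One component without messages.** Suppose the plant has return paths. Then $\bar H^{ji}=0$ whenever $i$ and $j$ lie in different strongly connected components. The surrogate problem thus separates over components, and each component runs its own protocol. A component without an actuator does nothing. A single client needs no signaling.

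Fix a component $\mathcal C$. Condition on the coins of the outside clients that have a path into it. Their inputs are now fixed, because $\mathcal C$ cannot influence them. Apply Lemma A.1, and condition also on setup coins for which it succeeds.

For $j\in\mathcal C$, let $\tilde w_j$ be $w_j$ plus the responses to outside inputs and to the setup inputs. Define $\tilde f_{j,t}$ using $\tilde w_{j,t}$ in place of $w_{j,t}$. Under our conditioning, these losses are fixed.

Divide the remaining time into slots of $K=O(\log^2T)$ rounds, each made of whole frames. Treat each slot as one round of Algorithm 1, with the losses summed over the slot and rescaled by a factor of order $1/K$. Slot $b$ starts with an OR call asking whether anyone has a post, while clients hold the previous decision $x_{b-1}$, with $x_0=0$.

- If the answer is no, then $x_b=x_{b-1}$, and everyone holds it throughout the slot.
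- If the answer is yes, the slot is *active*. The clients post their bits from the first call and then make the posts of Algorithm 1, in a fixed format of $O(\log T)$ bits. They hold $x_b$ from the next slot on.

In both cases every client can reconstruct all inputs of $\mathcal C$ in the slot. It then recovers $\tilde w_j$ and its losses. The clients thus compute exactly the decisions of Algorithm 1, and play them in every inactive slot.

The expected number of active slots is $O(1+T/(KL))$. Each adds $O(K)$ to the surrogate cost and to the path length. Freezing the comparator within slots costs $O(KV_T)$. Take $L=\lceil\sqrt{T/W}\rceil$. By Proposition 5.1, the expected regret for $\tilde f$ and the expected path length are both

$$
O(T/L+KLW\log T)=\tilde O(\sqrt{TW}).
$$

The setup adds $O(\log^2T)$, and its failure event adds $O(1)$ in expectation.

**Step 3: Combining components.** Gains between components vanish at steady state. So (2) gives

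$$
\sum_t\|\tilde w_{j,t}-w_{j,t}\|=O(\log^2T+\mathrm{Var}(u)).
$$

Since $|\tilde f_{j,t}-f_{j,t}|\le\|\tilde w_{j,t}-w_{j,t}\|$, Step 2 also bounds the regret for $f$. Summing over components and applying (3) proves the first upper bound.

**Step 4: The centralized lower bound.** This argument is standard. Choose a client $i$ with an actuator and a nonzero $z$ with $\pm z\in\mathcal Z_i$. Give it the costs $\sigma_t\langle z/\|z\|,u_i\rangle$ with independent uniform signs $\sigma_t$, and set all other costs to zero. Every protocol has expected cost zero.

Split time into $m=\min\{T,1+\lfloor V_T/(2R)\rfloor\}=\Theta(W)$ nearly equal segments. The comparator may use the better of $\pm z$ in each. By Khintchine's inequality it gains $\Omega(\sqrt{T/m})$ per segment in expectation. Hence $\mathcal R=\Omega(\sqrt{TW})$.

**Step 5: A missing return path.** Suppose $\bar H^{ji}\ne0$ and no path leads from $j$ to $i$. Choose $\pm z\in\mathcal Z_i$ and a unit vector $q$ with $q^\top\bar H^{ji}z>0$. Set all disturbances to zero. With $m$ as above and a large constant $c_1$, put

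$$
B=\lceil c_1(1+Q/m)^2\rceil,\qquad L=\lfloor T/(mB)\rfloor .
$$

If $L=0$, then $T/\sqrt B<\sqrt{Tm}$ and Step 4 suffices. Otherwise, form $m$ segments, each with $B$ blocks of length $L$. Draw an independent uniform sign for each block. Let $\sigma(t)$ be the sign of the block containing $t$, and zero after the last block.

Give every client $l\ne i$ the cost $\|u_l\|/2$, and give $i$ zero cost. Add $\gamma\sigma(t)q^\top y_j$ to the cost of $j$, where $0<\gamma\le1/2$ and $\gamma\sum_k\|H_k^{jl}\|\le1/2$ for all $l$. The inputs of each $l\ne i$ then make a nonnegative total contribution to the team cost. Those of $i$ contribute

$$
\gamma\sum_t\sum_{k\ge0}\sigma(t+k)\,q^\top H_k^{ji}u_{i,t}.
$$

Let $u^\circ_{i,t}$ be the input that $i$ would choose if no messages were delivered between rounds of the current block. Client $i$ and its ancestors have deterministic costs, and their measurements depend only on one another's inputs. So $u^\circ_{i,t}$ is independent of the current and later signs, and its expected contribution is zero. It equals $u_{i,t}$ unless a bit is sent within that block. The protocol's expected cost is therefore at least $-O(LQ)$.

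The comparator sets the other inputs to zero and uses the better of $\pm z$ in each segment. By (3) and Khintchine's inequality, its expected cost is at most $-\Omega(mL\sqrt B)+O(m)$. For large $c_1$, the regret is at least

$$
\Omega(mL\sqrt B)-O(LQ+m)=\Omega(T/\sqrt B)=\Omega\Big(\frac{TW}{W+Q}\Big).\qquad∎
$$

## B Proof of the Private-Prediction Theorem

### B.1 Upper Bound

We use block gradient descent, as Liu, Yang, and Lei (2026) do, with one sampled round per block. In block $b$, of length $K$, client $i$ plays $P_{i,t}\theta_{b,i}$.

Let $F_t(\theta)$ be the team cost in round $t$ if $\theta$ had been used from the start. Let $(g_{j,t},g'_{j,t})$ be a subgradient of $c_{j,t}$ at the realized point. With $P_{i,t}=0$ for $t\le0$, put

$$
\gamma_{i,t}=P_{i,t}^\top g'_{i,t}+\sum_j\sum_{k\ge0}P_{i,t-k}^\top(H_k^{ji})^\top g_{j,t}.
$$

These vectors are bounded. At position $r$ of the block, convexity and stability show that the realized cost exceeds $F_t(\theta)$ by at most $\langle\gamma_t,\theta_b-\theta\rangle+O(\rho^r)$, for every $\theta$. As in (3), the comparator's cost is at least $\sum_tF_t(\theta_t^\star)-O(V_T)$.

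After each block, one client posts a uniform round $\tau$ of it, and each client $j$ posts $g_{j,\tau}$ to accuracy $1/T$. Client $i$ can then compute $\gamma_{i,\tau}$ to accuracy $O(1/T)$. It takes a projected gradient step on $\Theta_i$ with step size $\sqrt{KW/T}$.

For $KW\le T$, the dynamic-regret bound for projected gradient descent (Zinkevich 2003) gives expected regret $O(\sqrt{KTW}+KV_T+T/K)$ on the blocks. Here $KV_T\le\sqrt{KTW}$. For $KW>T$, the trivial bound $O(T)$ is smaller.

Posting through the plant by Lemma A.1 takes $O(\log^2T)$ additional rounds per block. Choose $K$ of order $(T/W)^{1/3}$, rounded up to whole frames. The regret is $\tilde O(T^{2/3}W^{1/3})$.

With messages, blocks are consecutive and each update moves $\theta$ by $O(\sqrt{KW/T})$. As in (2), the total transient error is then $O(\mathrm{Var}(\theta))=O(\sqrt{TW/K})$, in place of $O(T/K)$. Taking $K$ of order $1+T\log T/Q$ gives regret $\tilde O(\sqrt{TW}+T\sqrt{W/Q})$ within the budget. The better of the two protocols proves the upper bound.

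### B.2 Lower Bound

We use the following result of Hadar et al. (2019, inequality (10)). Suppose two parties hold sequences $X$ and $Y$ whose coordinate pairs are i.i.d. uniform signs with correlation $\varrho$. For any interactive protocol with public and private coins and a transcript $\Pi$ of at most $k$ bits,

$$
\mathrm{KL}\big(P^\varrho_{X\Pi}\,\|\,P^0_{X\Pi}\big)\le\varrho^2k .\tag{11}
$$

By Pinsker's inequality, distinguishing $\varrho$ from $-\varrho$ with success probability $0.9$ requires $\Omega(\varrho^{-2})$ bits.

**Step 1: The plant.** Client 1 has input $(x_t,k_t)\in[-1,1]^2$, and client 2 has input $v_t\in[-1,1]$. Let

$$
\chi_{t+1}=k_t,\qquad y_{1,t}=(\chi_t,\ v_t+d_{1,t}),\qquad y_{2,t}=x_t+d_{2,t}.
$$

The predictions are $P_{1,t}=(b_t,1)^\top$ and $P_{2,t}=1$. For $|b_t|\le1$ and $a_t=\pm1$, the costs are

$$
3c_{1,t}=|x_t-b_t\chi_t|+|k_t-\chi_t|,\qquad 3c_{2,t}=a_ty_{2,t}+|v_t| .
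$$

Step 4 of Section A.3, applied to client 2, gives $\mathcal R^{\mathrm P}=\Omega(\sqrt{TW})$. We may therefore assume $Q\le T$.

Use $m=\min\{T,1+\lfloor V_T/2\rfloor\}$ independent segments of length $T_0=\lfloor T/m\rfloor$, with zero costs afterwards. For a small absolute constant $c$, put

$$
\Delta=\lfloor\log_2T_0\rfloor+1,\qquad q=\frac{2Q}{m},\qquad \varepsilon=\frac{c}{\Delta\sqrt{q+T_0^{2/3}}}.
$$

**Step 2: One segment.** Number its rounds $1,\dots,T_0$, and treat all earlier history as public. Let $\pi(t)$ be $t$ with its lowest nonzero binary digit cleared.

Define independent walks $U$ and $\Gamma$, starting at zero, with independent increments from $\pi(t)$ to $t$. The increments of $U$ are uniform on $[-1/\Delta,1/\Delta]$. Those of $\Gamma$ are centered Gaussians with standard deviation $1/(4\Delta)$. Each value is a sum of at most $\Delta$ increments. Hence

$$
|U_t|\le1,\qquad \Pr(\max_t|\Gamma_t|>1)\le2T_0e^{-8\Delta}<0.01 .
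$$

Draw a uniform sign $\sigma$ and independent $b_t,e_t,\xi_t,\xi_t'$, uniform on $[-1,1]$. Set

$$
d_{1,t}=\xi_t',\qquad d_{2,t}=e_t+U_tb_t+\xi_t .
$$

Define $g(b,e)=b(1-e^2)/4$ and $h(b,e)=e(1-b^2)/4$. Draw $a_t=\pm1$ with conditional mean

$$
\sigma\varepsilon\,g(b_t,e_t)+\mathrm{clip}_{[-2,2]}(\Gamma_t-\sigma\varepsilon U_t)\,h(b_t,e_t).\tag{12}
$$

This instance is oblivious. For every $\kappa$, independent uniform $b$ and $e$ satisfy

$$
\mathbb E[g-\kappa h\mid\kappa b+e]=0.\tag{13}
$$

Indeed, along a line $\kappa b+e=z$, the function $g-\kappa h$ is the derivative in $b$ of $-(1-b^2)(1-e^2)/8$, which vanishes on the boundary of the square.

**Step 3: What small regret implies.** The comparator uses $\theta^\star=(-\sigma,0)$ in this segment. Its total path length is at most $2(m-1)\le V_T$. Put $\delta_t=x_t-b_t\chi_t$ and

$$
\mathrm{Pen}=1+\sum_t(|\delta_t|+|k_t-\chi_t|+|v_t|).
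$$

The input $x_t$ is chosen before $e_t$ affects any observation. Averaging (12) over $e_t$ gives $\sigma\varepsilon b_t/6$, so

$$
\mathbb E[a_t(x_t+\sigma b_t)]\ge\frac\varepsilon{18}\mathbb E(1+\sigma\chi_t)-\frac\varepsilon6\mathbb E|\delta_t|.
$$

The comparator's penalty terms total at most $4$, all in the first round. Let $r$ be three times the segment's expected regret against it, plus $5$. Then

$$
r\ge\frac12\mathbb E\,\mathrm{Pen}+\frac\varepsilon{18}\mathbb E\sum_t(1+\sigma\chi_t)\ge\frac12.\tag{14}
$$

We claim that $r\ge\varepsilon T_0/1800$ in every segment that uses at most $q$ bits in expectation. Suppose not. By (14) and Markov's inequality, with probability at least $0.97$,

$$
\mathrm{Pen}\le200r,\qquad\text{at most }100q\text{ bits are sent},\qquad\sigma\sum_t\chi_t<0.\tag{15}
$$

On this event client 1 can identify $\sigma$. We turn this into a protocol that contradicts (11).

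**Step 4: Hiding the effect of the held gain.** Set $\chi_0=0$. Each unit time step lies in at most $\Delta$ intervals $(\pi(t),t]$. Therefore

$$
\sum_t|\chi_t-\chi_{\pi(t)}|\le\Delta\,\mathrm{Pen}.\tag{16}
$$

Put $\kappa_t=\chi_t+U_t$ and $\Gamma'_t=\Gamma_t+\sigma\varepsilon\chi_t$. The argument of the clip in (12) equals $\Gamma'_t-\sigma\varepsilon\kappa_t$. Given $\sigma$ and the past, $\Gamma'_t-\Gamma'_{\pi(t)}$ is Gaussian with mean $\sigma\varepsilon(\chi_t-\chi_{\pi(t)})$.

Define a modified process in which these means are zero and all other conditional laws are unchanged. By the chain rule, (14) and (16), the relative entropy of the true process with respect to the modified one is

$$
8\Delta^2\varepsilon^2\,\mathbb E\sum_t(\chi_t-\chi_{\pi(t)})^2\le32\Delta^3\varepsilon^2r\le c^3 .
$$

In the modified process, $\Gamma'$ has the law of $\Gamma$ and can be drawn in advance. For small $c$, with probability at least $0.95$ under this process, (15) holds and $\max_t|\Gamma'_t|\le1$. When the latter holds, no clipping occurs and (12) becomes

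$$
\Gamma'_th+\sigma\varepsilon(g-\kappa_th).\tag{17}
$$

**Step 5: Simulation with few bits.** Give two parties sign sequences $X$ and $Y$ with correlation $2\sigma\varepsilon$. They simulate clients 1 and 2 in the modified process. They draw $\Gamma'$ publicly and abort if $\max_t|\Gamma'_t|>1$.

In each round they make three quantities public:

$$
\kappa_t-\kappa_{\pi(t)},\qquad \delta_t+\xi_t,\qquad v_t+\xi'_t .
$$

Each is a shift $s$ known to one party plus fresh uniform noise on some interval $[-\eta,\eta]$. To generate it, draw a public uniform point of $[-\eta,\eta)$. The informed party takes the point of $[s-\eta,s+\eta)$ congruent to it modulo $2\eta$. This has the correct law. It differs from the public point with probability at most $|s|/(2\eta)$, and only then does the party send a *correction*, namely the integer offset. By (16), these probabilities sum to at most $\Delta^2\mathrm{Pen}$.

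Once $\kappa_t$ is public, the parties generate $b_t$, $a_t$ and $z_t=\kappa_tb_t+e_t$ using a fair public coin.

- On heads, they draw $(b_t,e_t)$ publicly, and draw $a_t$ publicly with mean $2\Gamma'_th$.
- On tails, they draw $z_t$ publicly. Party 1 draws $b_t$ from its conditional law given $z_t$, reweighted by $1+X_t(g-\kappa_th)$. This is a probability law, by (13) and because $|g-\kappa_th|\le3/4$. Party 2 sets $a_t=Y_t$.

In the mixture, $(b_t,e_t)$ is uniform and $a_t$ has mean (17). Each party can now compute its client's observations, because $y_{2,t}=z_t+(\delta_t+\xi_t)$. The simulation is exact.

The expected number of corrections, before their cumulative conditional probability exceeds $200\Delta^2r$, is at most $200\Delta^2r$. By Markov's inequality, with probability at least $0.94$, party 1 identifies $\sigma$ and there are $O(\Delta^2r+q)$ *events*, meaning corrections or message bits. Abort if this limit is exceeded.

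Silent rounds need no transmission. After each event, both parties continue their own simulations assuming that the other stays silent, and announce the time and content of their next event. The earlier one is the true next event. This costs $O(\Delta)$ bits per event, since $q=O(T_0)$.

We obtain an ordinary protocol with $k=O(\Delta^3r+\Delta q)$ bits. Then

$$
\varepsilon^2k=O(\Delta^3\varepsilon^3T_0+\Delta\varepsilon^2q)=O(c^2).
$$

For small $c$ this contradicts (11), which proves the claim.

**Step 6: Summing over segments.** At least half of the segments use at most $q$ bits in expectation, and every segment has $r\ge0$. Hence

$$
3\mathcal R^{\mathrm P}+5m\ \ge\ \frac{m\varepsilon T_0}{3600}\ =\ \tilde\Omega\left(T\sqrt{\frac{W}{Q+T^{2/3}W^{1/3}}}\right).
$$

The term $5m$ is absorbed by the bound $\mathcal R^{\mathrm P}=\Omega(\sqrt{TW})$. This proves Theorem 5.3. ∎
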